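# A Constant-Factor Guarantee for the Cross-Entropy Method on the Metric TSP, with a Designed Representation and a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graph-based cross-entropy method with one stored solution converges asymptotically, but little is known about its error after polynomially many iterations. We construct an artificial representation of the symmetric metric traveling salesman problem, independent of the distances, on which the method is a randomized polynomial-time constant-factor approximation algorithm. The method is started at a random path, with the initial probabilities concentrated on that path. We also prove that a random start is necessary. From a fixed first tour, every representation independent of the distances has polynomially large worst-case error after polynomially many samples.

**Keywords:** combinatorial optimization, approximation, cross-entropy, representation.

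## 1 Introduction

The *cross-entropy (CE)* method of Rubinstein [11] samples solutions from a parametric distribution and shifts the parameters toward the best ones. Margolin [9], adapting an argument of Gutjahr [6], proved that two graph-based versions with one stored solution converge to the optimum. He left two questions open. His theorems do not bound the error at a given iteration, and there is no rule for choosing the representation, although convergence depends strongly on it. His example is the traveling salesman problem (TSP).

Later work gave further convergence conditions [2], [8], and running times for CE and ant algorithms on special or random TSP instances [7], [13]. The TSP analyses show that the sampler imitates local search. For general metrics, local search with $k$ exchanged edges has approximation ratio $n^{\Theta(1/k)}$ for fixed $k$ [1], [14]. We know of no polynomial-time constant-factor guarantee for a CE or ant algorithm that accesses a general metric only by comparing tour lengths.

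In this paper we combine the two questions and ask how small the error can be made in polynomial time by the choice of representation. Representations may depend on the number of cities $n$, but not on the distances. We prove two results for the symmetric metric TSP.

- **Random start (Theorem 3.1).** There is a representation on which Margolin's algorithm with a lower bound on the probabilities finds, in polynomial time, a tour within a factor $z$ of the optimum with probability $1-O(1/z)$, on every instance. The first path is random, and the initial probabilities are concentrated on it.
- **Fixed start (Theorem 3.2).** For fixed $k$ and large $n$, every representation and every first tour admit an instance on which, with high probability, the ratio is still at least $n^{1/(60k)}$ after $n^k$ samples.

The second result shows that the first cannot follow from a bound on local optima. It also shows where the difficulty lies. The algorithm learns only by matching or beating its stored tour. Improvements cannot be undone, and they may lead to a trap. Our main device finds many improvements of a random tour while applying only a small part of their total gain. The unused part then pays for comparisons that would otherwise be impossible.

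The representation is artificial, and the constants, including the degree of the polynomial, are enormous. We claim nothing about the two standard representations in [9] under a random start.

Several ingredients have precedents. Feldman [5] simulated algorithms by neutral mutations on separated time scales. Doerr and Lengler [3], [4] introduced elitist black-box models and traded fitness for information on bit strings. Lemma 3.2 adapts the analysis of cheapest insertion in [10]. Theorem 3.2 starts from the high-girth instances of [1], [14]. Lower bounds for data-independent neighborhoods go back to [12], for exact optimization.

Section 2 describes the method and shows which procedures it can simulate. Section 3 constructs the required procedure and proves both theorems.

## 2 The Graph-Based Cross-Entropy Method

Let $d$ be a metric on $n$ cities. A tour is an undirected Hamiltonian cycle. We write $L(x)$ for the length of a tour or path $x$, and $L^*$ for the optimal tour length.

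A *representation* is a directed construction graph with a start node, together with a map $\Phi$ from some of its maximal self-avoiding paths out of that node onto the set of tours. Neither depends on $d$. A path $X$ in the domain of $\Phi$ is *feasible* and has value $L(\Phi(X))$. Other paths have value $+\infty$. A path is generated by repeatedly moving from the current node $r$ to an unvisited successor $s$, with probability proportional to $p_{t,(r,s)}$.

**Algorithm 2.1 GBCE/CMLB [9]:**

***Step 1.*** *Choose initial probabilities $p_0$ and a feasible first path $\hat X_0$. Set $t=0$.*

***Step 2.*** *Generate $N-1$ paths and add the stored path $\hat X_t$. Let $C_{t+1,(r,s)}$ be the fraction of the best of these $N$ paths that use $(r,s)$. For each node $r$, set*

$$p_{t+1,(r,s)}\ \propto\ \max\{(1-\alpha)p_{t,(r,s)}+\alpha C_{t+1,(r,s)},\ p^{min}_{t+1}\}. \tag{2.1}$$

*Let $\hat X_{t+1}$ be the most recently generated of the best paths.*

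***Step 3.*** *Increase $t$ and return to Step 2.*

**Remark 2.1** *In [9] the choice of the stored path among equally good ones is unspecified. The initial probabilities are free in the general method of [9] and uniform in its graph-based version; ours will not be uniform. We keep $p_t^{min}$ constant up to a finite horizon, which is compatible with the condition $p_t^{min}=c_t/\log(t+1)$, $\lim c_t>0$, imposed there.*

**Definition 2.1** *A record procedure is a randomized algorithm that knows $n$ but not $d$. It chooses a first tour, called the record, and then asks questions. A question is a list of tours $y_1,\dots,y_l$. With $y_0$ denoting the record, the answer is an index $a\in\{0,\dots,l\}$ minimizing $L(y_a)$, and $y_a$ becomes the record. The answer is positive if $a\ge1$. Ties may be resolved in any way that does not depend on the random bits not yet used.*

**Lemma 2.1** *Fix $\alpha\in(0,1)$ and a record procedure that runs in polynomial time for all answer sequences and can start from any tour. There are a polynomial-size representation with polynomial-time computable $\Phi$, a polynomial-time samplable first path, and numbers $\varepsilon,\tau$ with $1/\varepsilon$ and $\tau$ polynomial in $n$, with the following property.*

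*Run Algorithm 2.1 with $N=2$, with $p_0$ concentrated on the first path, and with $p_t^{min}=\varepsilon$ for $t\le\tau$. For every $d$, this run can be coupled with the procedure so that, with probability at least $1-1/n$, the tour $\Phi(\hat X_\tau)$ is no longer than the final record.*

**Proof**

*The representation.* By padding, assume that the procedure uses $R$ random bits and asks $R$ questions of $R$ tours each. Consider strings of $4R$ cells,

$$b_i,b_i'\in\{0,1\},\qquad a_i\in\{0,\dots,R\},\qquad a_i'\in\{0,\dots,R,\text{blank}\}\qquad(1\le i\le R).$$

The graph is a chain of $4R+1$ hubs. Consecutive hubs correspond to one cell and are joined by parallel two-arc paths, whose middle nodes are labeled by values of that cell. Each value of an $a$-cell labels $M^2$ nodes. Each non-blank value of an $a'$-cell labels $M$ nodes. Every other value labels one node. We choose $M$ below. Let $E$ be the total number of middle nodes.

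A path is feasible, at *level* $j\in\{0,\dots,R\}$, if

$$b'=b,\qquad a_i'=a_i\ (i\le j),\qquad a_i'=\text{blank}\ (i>j),\qquad a_i=0\ (i>j+1).$$

Then $\Phi$ is the final record of the procedure when it is given the bits $b$ and the answers $a_1,\dots,a_R$. Computing it requires no distances. The first path has uniform bits $b=b'$, all $a_i=0$, and all $a_i'$ blank.

*Episodes.* Assume $E\varepsilon\le1/2$, and for the analysis keep $p_t^{min}=\varepsilon$ forever. After the first update every arc has probability at least $\varepsilon/2$. Call an arc *light* if its probability is at most $\varepsilon$. It stays light until a best path uses it. Call the state *settled* if all arcs leaving hubs are light, except those of the stored path $X$. The state after the first update is settled.

A *neighbor* of $X$ differs from it in one middle node. In a settled state each neighbor is generated with probability between $\varepsilon/4$ and $\varepsilon$.

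An *episode* begins when a path $Y\ne X$ is generated in a settled state, and ends when the state is settled again. An *accident* occurs if $Y$ is not a neighbor, or if a later path of the episode is neither $X$ nor $Y$. The first kind has probability at most $4E^2\varepsilon$ per episode. The second has probability at most $E\varepsilon$ per iteration. We first study the run in which accidents are suppressed by redrawing.

Put $\ell=\lceil\alpha^{-1}\log(1/\varepsilon)\rceil+1$. If $Y$ is worse than $X$, the episode ends at once at $X$. If $Y$ is better, it ends at $Y$ within $\ell$ iterations.

Suppose that they tie. After either path is generated, it is generated again with probability at least $\alpha/4$. Each repetition multiplies the other path's probability by at most $1-\alpha$, until its arc becomes light. Thus the state settles at the path just generated, within $\ell$ iterations, with probability at least

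$$\kappa=\frac{\alpha}{4}\prod_{i\ge1}\bigl(1-(1-\alpha)^i\bigr)>0 .$$

So a tying neighbor is adopted with probability at least $\kappa$, and an episode has expected duration at most $\ell/\kappa$.

*Levels.* At level $j<R$, a feasible neighbor with a different string does one of three things:

1. It changes $a_{j+1}$.
2. It sets $a'_{j+1}=a_{j+1}$ and raises the level. There are $M$ such neighbors, and all tie with $X$.
3. It erases $a'_j$ and lowers the level. There is at most one such neighbor.

While $a_{j+1}$ is not a correct answer to question $j+1$, at least $M^2$ strictly better neighbors make it correct. At this level a correct value can only be replaced by another correct value. Hence the level is raised with an incorrect answer with probability at most $4/M$. It is lowered before it is raised with probability at most $4/(\kappa M)$. It changes after at most $4E/\kappa$ episodes in expectation.

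Take $M=\lceil24nR/\kappa\rceil$. With probability at least $1-1/(3n)$, the levels then increase to $R$ with all answers correct. Unused bits do not affect the evolution of the other cells, so ties are resolved as Definition 2.1 requires. After a mistake, complete the coupled procedure with the smallest correct answers.

Until level $R$ or the first mistake, the probability of an accident is at most

$$(4RE/\kappa)\,(4E^2\varepsilon+E\varepsilon\ell/\kappa).$$

Since $E$ does not depend on $\varepsilon$, an inverse polynomial $\varepsilon$ makes this at most $1/(3n)$. The expected number of iterations is at most $1+(4RE/\kappa)(4/\varepsilon+\ell/\kappa)$. Take $\tau$ to be $3n$ times this number, rounded up, and apply Markov's inequality. The value of the stored path never increases, which completes the proof.

□

## 3 The Error of the Cross-Entropy Method

We now construct a record procedure. In the analysis we scale the distances so that $L^*=1$. All distances are then at most $1/2$. The *detour*

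$$\delta(u,v,w)=d(u,v)+d(v,w)-d(u,w)$$

is the cost of inserting $v$ between $u$ and $w$, and also the saving from deleting it. It satisfies

$$0\le\delta(u,v,w)\le2\min\{d(u,v),d(v,w)\}\le1. \tag{3.1}$$

Fix $Q=2000$ and $K=2\cdot10^{12}$, and assume $n\ge20K$. The first record $x$ is a uniformly random ordering of the cities. Cut it into $2K$ consecutive *segments* whose sizes differ by at most one. Join consecutive segments into $K$ *pairs*, consecutive pairs into $Q$ *groups* of $K/Q$ pairs, and consecutive groups into two *halves* of $Q/2$ groups.

In each half fix $\lceil n/7\rceil$ disjoint *blocks* $(u_i,v_i,w_i)$ of three consecutive cities, and put $g_i=\delta(u_i,v_i,w_i)$. For distinct blocks $i,j$ of one half, the *move* $(i,j)$ deletes $v_i$ and inserts it between $u_j$ and $v_j$. Its *gain*, the decrease in length, lies between $g_i-2d(v_i,v_j)$ and $1$. Gains of moves on disjoint blocks add.

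A *batch* is a nonempty set of at most $Q$ moves on disjoint blocks, listed in a fixed order. We write $y+F$ for the tour $y$ after the moves in $F$.

The first algorithm collects a stock of moves in one half. Each time it finds a new batch, it undoes as much of the preceding one as it can.

**Algorithm 3.1 Collecting a Stock:**

***Step 1.*** *Let $y_1$ be the record. Ask the list of all $y_1+F$, where $F$ is a batch in the given half. If the answer is zero, stop. Otherwise call the chosen batch $F_1$ and set $j=1$.*

***Step 2.*** *The record is $y_j+F_j$. For $i=0,1,\dots,|F_j|$, let $y^{(i)}$ be $y_j$ after the first $i$ moves of $F_j$. Ask the list of all $y^{(i)}+F$, where $F$ is a batch on blocks not used by $F_1,\dots,F_j$.*

***Step 3.*** *At the first positive answer, call the chosen batch $F_{j+1}$, set $y_{j+1}=y^{(i)}$, increase $j$, and return to Step 2. Stop if all answers are zero or no batch is available.*

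Let $\gamma_j$ be the gain of $F_j$, and let $\Gamma=\sum_j\gamma_j$.

**Lemma 3.1**

*(a) All moves in the stock have nonnegative gain. Each move of $F_l$ with $l>j$ has gain at most $\gamma_j/Q$.*

*(b) The length of the record falls by at most $Q+1+\Gamma/Q$.*

*(c) For $j\ge0$, let $J$ be the set of blocks of the half not used by $F_1,\dots,F_j$. Then*

$$\sum_{l>j}\gamma_l\ge\frac14\sum_{i\in J}g_i-2 .$$

**Proof**

Each $F_j$ has maximal gain among the batches available when it is chosen. In particular, $\gamma_{j+1}\le\gamma_j$.

(a) Acceptance gives $\gamma_1\ge0$. It gives $\gamma_{j+1}\ge0$ whenever the moves of $F_j$ have nonnegative gains. A maximal batch of nonnegative gain contains no negative move, since that move could be dropped. The first claim follows by induction.

A later move could have been added to $F_j$ if $|F_j|<Q$, and could have replaced its weakest move if $|F_j|=Q$. This proves the second claim.

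(b) Step 1 loses at most $Q$. A positive answer with $i=0$ loses nothing, because $\gamma_{j+1}\le\gamma_j$. If the first positive answer has $i\ge1$, the preceding list contained no tour shorter than the record. The loss is then at most the gain of the $i$-th move of $F_j$. This is at most $1$ for $j=1$, and at most $\gamma_{j-1}/Q$ otherwise.

(c) List the cities $v_i$, $i\in J$, along an optimal tour and pair them consecutively, leaving at most one over. In each pair move the city with the larger $g_i$. These disjoint moves have total gain at least $\frac12(\sum_Jg_i-1)-2$. Keep those of positive gain.

By the stopping rule, each kept move $e$ shares a block with some batch. Let $F_l$ be the first such batch, so that $l>j$. Replacing the one or two moves of $F_l$ that meet $e$ by $e$ gives an available batch. Hence their total gain is at least that of $e$. Each stock move meets at most two kept moves, and (c) follows.

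□

A *comparison* is a list of orderings of the cities of one group. Its result is an ordering that gives the shortest tour when substituted into $x$. All these tours may be longer than the record, so we offset them with the stock of the other half.

**Algorithm 3.2 The $j$-th Comparison:**

***Step 1.*** *Take the stock of the half not containing the group. Call the moves in its first $j$ batches coarse, and the others fine.*

***Step 2.*** *Run through all possible pairs $(i,i')$ lexicographically, starting from $(0,0)$. For each, apply the first $i$ coarse and the first $i'$ fine moves to $x$, and ask the list obtained by substituting the given orderings.*

***Step 3.*** *Return the ordering in the first positive answer. If there is none, the comparison fails.*

Moves change only edges inside blocks of the other half. Hence a comparison that does not fail gives a correct result.

Next we order each segment $A$ with the help of the other segment $B$ of its pair. We regard $B$ as a path, in the order of $x$. A *query* selects the shortest among at most $n^2$ orderings of $A\cup B$ that have the same first city and the same last city. Each minimization below is one query: concatenate the paths involved and append the remaining cities in a fixed order.

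**Algorithm 3.3 Stage $m$ for a Segment $A$:**

***Step 1.*** *If $6m\ge|A|$, set $U=\emptyset$. Otherwise set $U=A$ and repeat the following $m$ times. Arrange $U$ as a fresh uniformly random path. Find the best transfer of one of its inner cities into an edge of $B$, without performing it. Delete that city and its two neighbors from $U$.*

***Step 2.*** *Put $I=A\setminus U$, and form a path $\Pi$ from two cities of $I$. Insert the other cities of $I$ into the path $B$, one at a time, each at its cheapest edge.*

***Step 3.*** *Until $\Pi$ contains all of $I$, transfer a city of $I$ from the enlarged path $B$ into an edge of $\Pi$. Choose the city and the edge to minimize the total length of the two paths. Finally, output $\Pi$ followed by $U$ in any order.*

The stage uses at most $12m$ queries, and we pad it to exactly $12m$. Below, $d(v,B)$ is the distance from $v$ to the original segment $B$.

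**Lemma 3.2** *The final path $\Pi$ satisfies*

$$L(\Pi)\le\frac52+2\sum_{v\in I}d(v,B).$$

**Proof**

By (3.1), Step 2 lengthens $B$ by at most $2\sum_Id(v,B)$. Step 3 restores $B$, so its deletions save exactly as much in total as Step 2 added.

Let $\lambda_i$ be the least distance between $\Pi$ and the rest of $I$ before the $i$-th transfer. Some transfer increases the total length by at most $2\lambda_i$. Hence the chosen insertion costs at most $2\lambda_i$ plus the saving of its deletion. Initially $L(\Pi)\le1/2$, so it remains to show that $\sum_i\lambda_i\le1$.

For $\lambda>0$, join the cities of $I$ at distance at most $\lambda$, and let $c(\lambda)$ be the number of components. Whenever $\lambda_i>\lambda$, the cities of $\Pi$ form a nonempty proper union of components. Since $\Pi$ grows, this happens at most $c(\lambda)-1$ times. The optimal tour, shortcut to $I$, has at least $c(\lambda)-1$ edges longer than $\lambda$. Integrating over $\lambda$ gives the claim.

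□

Queries for different pairs of one group can be answered by a single comparison, which lists all concatenations of their orderings. The end cities are fixed within each query, so the tour length is a constant plus a sum over the pairs. The list has at most $n^{2K/Q}$ entries. Thus $2Q$ comparisons answer one query for each of the $2K$ segments.

**Algorithm 3.4 The Record Procedure:**

***Step 1.*** *Start from the random tour $x$. Apply Algorithm 3.1 to the first half and then to the second.*

***Step 2.*** *For $m=1,2,4,\dots$ with $m\le n$, run stage $m$ for all segments in parallel. Use Algorithm 3.2, numbering the comparisons consecutively over all stages. After each stage, concatenate its outputs into a candidate tour, but do not ask it. Leave this step if a comparison fails.*

***Step 3.*** *Ask the list consisting of $x$ and all candidates.*

This procedure runs in polynomial time whatever the answers are.

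**Theorem 3.1** *There is an absolute constant $c_0$ with the following property. Fix $\alpha\in(0,1)$. For every $n$ there are a polynomial-size representation with polynomial-time computable $\Phi$, a polynomial-time samplable random first path, and polynomially bounded $1/\varepsilon$ and $\tau$, all independent of the distances.*

*Run GBCE/CMLB on this representation with $N=2$, with $p_0$ concentrated on the first path, and with $p_t^{min}=\varepsilon$ for $t\le\tau$. Then, for every metric $d$ and every $z\ge1$,*

$$P\{L(\Phi(\hat X_\tau))>zL^*\}\le c_0/z. \tag{3.2}$$

**Proof**

Every tour has length at most $n/2$. By enlarging $c_0$, we may therefore assume $n\ge20K$ and absorb any additional failure probability $O(1/n)$. In particular, all the random orderings can be generated from polynomially many fair bits, with total variation error $1/n$ and with every ordering possible.

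By Lemma 2.1, it is enough to show that, for $z\ge7K$, Algorithm 3.4 ends with a record of length at most $11z$ with probability $1-O(1/z)$.

*Choice of a scale.* For a uniformly random pair $u,v$ of distinct cities, put

$$\Psi(\theta)=n\,\mathbb E\min\{d(u,v),\theta\},\qquad W=\Psi(1/2).$$

By averaging, for each $\theta$ some city $o$ satisfies $\sum_v\min\{d(v,o),\theta\}\le\Psi(\theta)$. In particular, some $\bar o$ satisfies $\sum_vd(v,\bar o)\le W$. Every tour therefore has length at most $2W$, and we may assume $W>z$.

Choose $\theta\in(0,1/2)$ with $\Psi(\theta)=z$. Let $o$ be a corresponding city, and put

$$\rho(v)=d(v,o),\qquad\mu=z/\theta,\qquad h=8\mu/K .$$

Then $2z\le\mu\le n$. Call $v$ *far* if $\rho(v)>\theta/8$. There are at most $8\mu$ far cities, and

$$\sum_{v:\,\rho(v)<\theta}\rho(v)\le z. \tag{3.3}$$

The procedure does not need to know any of these quantities.

*The first tour.* Let $B(v)$ be the segment paired with the segment containing $v$. With probability $1-O(1/z)$, the following hold.

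1. In each half, $\sum_ig_i\ge W/28$ and $\sum_i\min\{g_i,\theta\}\ge z/28$.
2. In each group, $\sum_vd(v,\bar o)\le2W/Q$.
3. Each segment contains at most $h$ far cities.
4. $\sum_vd(v,B(v))\le z$.

For property 1, the identity $\delta(w,u,v)+\delta(u,v,w)=2d(u,v)$ and symmetry give

$$\mathbb E\sum_i\min\{g_i,\theta'\}\ge\Psi(\theta')/14\qquad(\theta'=\theta\text{ or }1/2).$$

The means in properties 2 and 3 are at most $1.5W/Q$ and $6\mu/K$.

Each of these sums $S$ has terms in $[0,1]$ that depend on disjoint sets of at most three positions of $x$. Two such tuples of cities are distributed as independent tuples conditioned to be disjoint, an event of probability $1-O(1/n)$. Hence

$$\operatorname{Var}S\le\mathbb ES+O\bigl((\mathbb ES)^2/n\bigr).$$

Chebyshev's inequality gives properties 1–3.

For property 4, follow an optimal tour from $v$ until it meets $B(v)$. The $(i+1)$-th edge is needed with probability at most $(1-1/(4K))^i$. Summing over $v$ and $i$ bounds the mean by $4K$, and Markov's inequality applies.

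From now on fix $x$ with these four properties.

*No comparison with $j\le\mu/(112Q)$ fails.* Let $\Gamma_1,\Gamma_2$ be the total gains of the two stocks. All their moves can be applied together, so $\Gamma_1+\Gamma_2\le L(x)\le2W$. By Lemma 3.1(c) and property 1,

$$\Gamma_1,\Gamma_2\ge W/112-2. \tag{3.4}$$

The first $j$ batches of a stock use at most $2Qj\le\mu/56$ blocks. The remaining blocks have total detour at least $z/28-\theta\mu/56=z/56$. By Lemma 3.1(c), the fine moves have total gain at least $z/224-2\ge1$. This is at least the gain of any coarse move.

Consequently the applied gain increases by at most $\gamma_j/Q$ between successive questions of Algorithm 3.2. Adding a fine move increases it by at most this amount, by Lemma 3.1(a). Exchanging all the fine moves for one coarse move does not increase it.

By property 2, reordering a group changes the length by at most $D=4W/Q+1$. Let $\Delta$ be $L(x)$ minus the length of the record. If the first question of a comparison has a positive answer, then afterwards $\Delta\le D$. If the first positive answer comes later, the preceding list contained no tour shorter than the record, so $\Delta$ increases by at most $\gamma_j/Q$.

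These increases sum to at most $2W/Q$. Together with Lemma 3.1(b), this gives

$$\Delta\le D+2(Q+1)+4W/Q$$

before every comparison in the stated range. Since $W>7K$,

$$D+\Delta\le12W/Q+2Q+4<W/112-2 .$$

By (3.4), the last question of the comparison, in which the whole stock is applied, would offer tours strictly shorter than the record. Hence the comparison does not fail.

*A successful stage.* Let $m$ be the power of two in $[4h,8h)$. Then $1\le m\le n$. The stages up to $m$ use fewer than

$$48Qm<3072\,Q\mu/K\le\mu/(112Q)$$

comparisons, so they are all completed.

Consider stage $m$ for a segment $A$. Call $v\in A$ *essential* if $\rho(v)\ge\theta$ and $\rho(v)\ge4d(v,B)$. We claim that, with probability $1-O(1/z)$, the final set $U$ contains no essential city.

This is clear if $6m\ge|A|$. Otherwise $|U|>3m\ge12h$ throughout Step 1. Suppose that an essential city $v$ remains before one of its repetitions. It is itself far. By property 3, with probability at least $1-2h/|U|\ge5/6$, it is an inner city of the new random path and neither of its neighbors is far. Transferring it would then save at least

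$$2\rho(v)-\theta/2-2d(v,B)\ge\theta .$$

The selected transfer therefore deletes a detour of at least $\theta$. Three cities that are not far have detour at most $\theta/2$. So a far city leaves $U$.

At most $h\le m/4$ far cities can leave. Thus the probability that an essential city survives is at most

$$P\{\mathrm{Bin}(m,5/6)\le m/4\}=O(1/m)=O(1/z).$$

A union bound extends the claim to all $2K$ segments.

*The length of the candidate.* A path on $U$ has length at most $2\sum_U\rho(v)$. Every city left in $U$ satisfies $\rho(v)<\theta$ or $\rho(v)<4d(v,B(v))$. Joining the paths costs at most $1$ per segment. By Lemma 3.2, (3.3) and property 4, the candidate of stage $m$ has length at most

$$2K\Bigl(\frac52+1\Bigr)+2z+8\sum_vd(v,B(v))\le7K+10z\le11z .$$

After Step 3 of Algorithm 3.4, the record is no longer than this candidate.

□

We now show that the random start cannot be dropped. The next theorem also allows $\alpha$ to vary with $t$ and $p_t^{min}$ to vanish, so it covers both graph-based algorithms of [9].

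**Theorem 3.2** *Fix an integer $k\ge1$, and let $n$ be sufficiently large in terms of $k$. Take any representation, of any size, and any feasible first path. Let the initial probabilities, sample sizes, smoothing parameters, lower bounds and tie rule be arbitrary but independent of the distances.*

*Then there is a metric on which, with probability at least $1-1/n$, all tours among the first $n^k$ samples have length at least $n^{1/(60k)}L^*$.*

**Proof**

We hide a locally optimal tour at random places along the first tour $x$. In this proof the distances are not normalized.

*A graph of large girth.* Put $q=\lfloor n^{1/(32k+24)}\rfloor\ge8$. On $2q^{4k+2}$ vertices, take a maximal graph with degrees at most $q$ and no cycle of length at most $4k+2$. Any two vertices of degree less than $q$ are within distance $4k+1$. There are at most $q^{4k+2}$ of them, so the ratio of edges to vertices is at least $q/4$.

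Extract edge-disjoint cycles until a forest remains. Some component $G$ of their union is Eulerian and has $m$ edges and $\nu$ vertices, with

$$m\ge q\nu/8,\qquad m\le q^{4k+3}\le n^{1/8}.$$

A closed walk in $G$ that misses at most $2k+1$ edges has length at least $m$. To see this, note that the edges traversed an even number of times form a subgraph with even degrees. If it is nonempty, it contains a cycle and hence more than $4k+2$ edges. At most $2k+1$ of these are missed, and the others are traversed at least twice.

*A random metric.* Let $v_0,v_1,\dots,v_m=v_0$ be an Euler tour of $G$. Number the cities $0,\dots,n-1$ along $x$, and call the place between $c$ and $c+1$ *gap* $c$. Put $\Lambda=\lfloor n/(2m)\rfloor\ge n/(4m)$. Choose independent uniform integers

$$c_i\in[(2i-2)\Lambda,(2i-1)\Lambda),\qquad1\le i\le m .$$

Set $f(u)=v_i$ for the cities between gaps $c_i$ and $c_{i+1}$, cyclically. Each of these intervals has more than $\Lambda$ cities. With $|u-v|$ denoting cyclic distance, define the metric

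$$d(u,v)=n\,d_G(f(u),f(v))+\min\{|u-v|,\Lambda\}. \tag{3.5}$$

Then $L(x)=nm+n$. Visiting the intervals in the order given by a walk around a spanning tree of $G$ shows that

$$L^*\le2n\nu+n+m\Lambda\le4n\nu .$$

Hence $L(x)/L^*\ge q/32\ge n^{1/(60k)}$.

*A fixed tour is unlikely to help.* Fix a tour $y\ne x$. Call its edge $uv$ *long* if $|u-v|\ge\Lambda$, and *short* otherwise. If $y$ has more than $8m^2$ long edges, then $L(y)>2mn\ge L(x)$. Assume that it has at most $8m^2$.

Let $Z$ be the set of gaps not spanned by a short edge of $y$ along its shorter arc. This set does not depend on the $c_i$. If $|Z|\ge2$, these gaps cut the cycle into $|Z|$ intervals. Each is left by at least two edges of $y$, and all such edges are long. Thus $|Z|\le8m^2$.

Suppose that $L(y)\le L(x)$. The second term of (3.5) contributes more than $n$ to $L(y)$. Replacing the edges of $y$ by shortest paths in $G$ therefore gives a closed walk of length less than $m$. This walk misses at least $2k+2$ edges.

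If $c_i\notin Z$, a short edge of $y$ joins the two intervals adjacent to $c_i$, and the walk uses $v_{i-1}v_i$. So at least $2k+2$ of the $c_i$ lie in $Z$. They are independent and have disjoint ranges, whence

$$P\{L(y)\le L(x)\}\le\Bigl(\frac{|Z|}{\Lambda}\Bigr)^{2k+2}\le\Bigl(\frac{32m^3}{n}\Bigr)^{2k+2}\le n^{-k-1}. \tag{3.6}$$

*The run.* Consider an auxiliary run in which every tour other than $x$ is declared longer than $x$. Its samples are independent of the $c_i$. The real run agrees with it until a tour $y\ne x$ with $L(y)\le L(x)$ is generated.

By (3.6), this happens within $n^k$ samples with probability at most $1/n$, averaged over the $c_i$. The same bound therefore holds for some fixed choice of them.

□

## 4 Conclusion

On the symmetric metric TSP, a suitable representation and a random start make the cross-entropy method with one stored solution a polynomial-time constant-factor approximation algorithm. From a fixed start, no representation avoids a polynomially large worst-case error in polynomial time.

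The positive result shows what the choice of representation can achieve, but it does not give a practical algorithm. It remains open whether a simple representation with uniform initial probabilities has such a guarantee, and how small the constant can be.
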